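# Completeness of Finite Reduced Proof Graphs for Disjunctive PBESs with Disequality Guards and Slow Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterised Boolean equation system (PBES) defines predicates on data by nested least and greatest fixed points. For disjunctive PBESs, the reduced proof graphs of Nagae, Sakai and Seki can sometimes fold an infinite proof into a finite graph. This paper asks when they are *complete*, that is, when every true instance has a finite reduced proof graph.

We prove completeness for disjunctive PBESs over the integers under two assumptions. The guards are positive Boolean combinations of polynomial disequalities and of congruences with constant moduli. The updates are *slow*: they can be linearised by integer matrices all of whose products have spectral radius at most one. Examples are translations, affine maps with a finite matrix monoid, and triangular polynomial maps with diagonal coefficients in $\{-1,0,1\}$. The number of parameters and the alternation of fixed points are unrestricted, and data quantifiers are allowed.

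Membership for this class is r.e.-complete. It is decidable for data-quantifier free systems with only greatest fixed points. For translations we also determine exactly which sets of Presburger guards give completeness: the complement of each guard must be a finite union of cosets of subgroups.

## 1 Introduction

*Parameterised Boolean equation systems* (PBESs) [8] express model checking and equivalence problems as fixed-point equations over data. The *membership problem* asks whether a given instance $X(v)$ is true. A true instance is justified by a proof graph [3], which is often infinite.

Nagae, Sakai and Seki [18] introduced *reduced proof graphs*, whose vertices are sets of instances. They search for them inside a finite quotient of the PBES, called a reduced dependency space. They also observe that a finite reduced proof graph may exist although no finite quotient does. How far do finite reduced proof graphs reach?

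Consider the following PBES $\mathcal E_1$:

$$\nu X(x,y)=(x\ne y\wedge X(x+1,y))\ \vee\ (x=y\wedge X(0,y+1)).$$

The instance $X(0,0)$ is true. Its only justification uses the first clause $1,2,3,\dots$ times between consecutive uses of the second. A finite reduced proof graph yields an ultimately periodic sequence of clauses, so $X(0,0)$ has none.

In this paper, we show that the equality test is responsible. Guards made of polynomial disequalities and congruences, which we call *open*, cannot force aperiodicity if the updates are *slow* (Definitions 4 and 5). Our results, all over the integers, are as follows.

- Every true instance of a disjunctive PBES with open guards and slow updates has a finite reduced proof graph (Theorem 15).
- Membership for this class is r.e.-complete. It is decidable when there are no data quantifiers and all fixed points are greatest (Theorem 17).
- For translations and a fixed set of Presburger guards, completeness holds exactly when the complement of every guard is a finite union of cosets. Otherwise membership is $\Sigma^1_1$-hard. Finite reduced dependency spaces always exist exactly when all the guards are periodic (Theorem 18).

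Open guards are not monotone. A loop that can be executed once, and increases every parameter, may be blocked after arbitrarily many repetitions. Our proof therefore builds a new run from pieces of a given one. Hilbert's irreducibility theorem supplies congruences that keep the new run off the nonlinear obstacles, and a convexity argument handles the linear ones.

## 2 PBESs and Reduced Proof Graphs

We refer to [3, 8] for the semantics of PBESs. Vectors are rows, and "almost all" means "all but finitely many".

A *disjunctive PBES* over $\mathbb Z^d$ is a finite sequence of equations

$$\sigma_iX_i(x)=\bigvee_k\ \exists e\in\mathbb E_{ik}\ \bigl(\varphi_{ik}(x,e)\wedge X_{a_{ik}}(f_{ik}(x,e))\bigr).$$

Here $\sigma_i\in\{\mu,\nu\}$, the disjunctions are finite, each $\mathbb E_{ik}$ is a decidable set of integer vectors, and each $f_{ik}$ is a polynomial map with integer coefficients. The PBES is *data-quantifier free* if no variable $e$ occurs. The *rank* of $X_i$ is the number of alternations in $\nu\sigma_1\cdots\sigma_i$.

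A *move* $m$ is a clause $(i,k)$ together with a value of $e$. It leads from $X_i$ to $X_{a_{ik}}$, and has the guard $\varphi_m=\varphi_{ik}(\cdot,e)$ and the update $f_m=f_{ik}(\cdot,e)$. It is *executable* from $X_i(v)$ if $\varphi_m(v)$ holds, and its result is $X_{a_{ik}}(f_m(v))$. We extend these notions to words of moves.

A *run* from $X(v)$ is an infinite word executable from $X(v)$. It is *accepting* if the least rank visited infinitely often is even. It is a *lasso* if it has the form $uw^\omega$. The data along a lasso need not repeat.

**Proposition 1** ([3, 13]). *An instance of a disjunctive PBES is true if and only if it has an accepting run.*

**Definition 2.** A *reduced proof graph* is a directed graph with vertices of the form $X(C)$, where $C\subseteq\mathbb Z^d$, that satisfies the following conditions.

1. Every vertex has exactly one successor.
2. For every edge $X(C)\to Y(C')$ there is a move $m$ from $X$ to $Y$ such that $\varphi_m$ holds on $C$ and $f_m(C)\subseteq C'$.
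3. On every infinite path, the least rank occurring infinitely often is even.

It *proves* $X(v)$ if it has a vertex $X(C)$ with $v\in C$.

For data-quantifier free PBESs this is the definition of [18]. With data quantifiers, we require a single value of $e$ to serve the whole vertex.

**Lemma 3.** *A finite reduced proof graph proves $X(v)$ if and only if $X(v)$ has an accepting lasso.*

**Proof.** Given such a graph, fix a move for each edge. The path from a vertex $X(C)$ with $v\in C$ is ultimately periodic, and its moves form an accepting run from $X(v)$.

Conversely, let $Y_t(v_t)$ be the instances along an accepting lasso $uw^\omega$. Put $C_t=\{v_t\}$ for $t<|u|$, and
$$C_t=\{v_s\mid s\ge |u|,\ s\equiv t \pmod{|w|}\}\qquad\text{for } t\ge|u|.$$
The edges $Y_t(C_t)\to Y_{t+1}(C_{t+1})$ form a finite graph satisfying condition 2. Some vertices may coincide, so we must still select edges.

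Let $W$ consist of the vertices with $t\ge|u|$, and let $z\in W$ have least rank. This rank is even. At a vertex of $W$, keep the first edge of a shortest nonempty path to $z$ inside $W$. At any other vertex, keep the first edge of a shortest path to $W$. Every infinite path then eventually stays in $W$ and visits $z$ infinitely often. ∎

## 3 Open Guards and Slow Updates

This section introduces the class that we study.

**Definition 4.** A guard is *open* if it is built by $\wedge$ and $\vee$ from atoms $P(x,e)\ne0$ and $P(x,e)\equiv0\pmod M$, where $P$ is an integer polynomial and $M\ge 1$ is a constant.

The constants true and false and negated congruences are expressible. A PBES over $\mathbb N^d$ whose executable moves stay in $\mathbb N^d$ can be read over $\mathbb Z^d$, with $x\ge c$ written as $x\ne0\wedge\dots\wedge x\ne c-1$. This covers vector addition systems, including the trading problem of [18].

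**Definition 5.** The updates of a PBES are *slow* if there are a polynomial map $\Phi:\mathbb Z^d\to\mathbb Z^D$, whose first $d$ components are $x_1,\dots,x_d$, and integer matrices $A_m$ such that

1. $\Phi(f_m(x))=\Phi(x)A_m$ for every move $m$, and
2. every eigenvalue of every product of the matrices $A_m$ has modulus at most $1$.

In algorithmic statements, $\Phi$ is given and $A_m$ is computable from $m$. This is automatic in the following cases.

**Example 6.** (a) Affine updates $xA+b(e)$ are slow if the matrices $A$ generate a finite monoid, as in [4]. Take $\Phi(x)=(x,1)$. This includes translations combined with resets, permutations and copying of parameters.

(b) Suppose that the $j$-th component of every update has the form
$$\varepsilon x_j+p(x_1,\dots,x_{j-1},e),\qquad \varepsilon\in\{-1,0,1\}.$$
Give $e$ weight $0$. Successively give $x_j$ a positive weight exceeding that of every monomial in the corresponding polynomials $p$. Let $\Phi$ list the monomials in $x$ whose weight is at most the largest weight of a variable. An update sends each monomial to $0$ or $\pm1$ times itself plus monomials of smaller weight. Thus the $A_m$ are simultaneously triangular with diagonal entries in $\{-1,0,1\}$, and the updates are slow.

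## 4 Step Systems

In this section we prove a periodicity result about groups. Section 5 reduces PBESs to this setting.

Let $\Gamma$ be a subgroup of $\mathrm{GL}_r(\mathbb Z)$ whose elements are *unipotent*, that is, have only the eigenvalue $1$. We use the following classical facts. See [20, 21] for the first two and [22, 23] for the others.

- **(G1)** $\Gamma$ is finitely generated and nilpotent. There are $\gamma_1,\dots,\gamma_h\in\Gamma$ such that $a\mapsto\gamma_1^{a_1}\cdots\gamma_h^{a_h}$ is a bijection $\mathbb Z^h\to\Gamma$. The matrix entries are rational polynomials in these Mal'cev *coordinates* $a$, and conversely.
- **(G2)** A subgroup of $\Gamma$ whose image in $\Gamma/[\Gamma,\Gamma]$ has finite index has finite index in $\Gamma$.
- **(N1)** If $E\in\mathbb Z[a_1,\dots,a_h,k]$ is irreducible over $\mathbb Q$ and has degree $j\ge1$ in $k$, then for some $a\in\mathbb Z^h$ the polynomial $E(a,\cdot)$ is irreducible over $\mathbb Q$ of degree $j$. This is Hilbert's irreducibility theorem.
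- **(N2)** A nonconstant polynomial in $\mathbb Z[k]$ has a root modulo infinitely many primes. If it is irreducible over $\mathbb Q$ of degree at least $2$, there are also infinitely many primes modulo which it has no root.

A *polynomial on $\Gamma$* is a function given by a rational polynomial in the entries. By (G1), these functions form the ring $\mathbb Q[a_1,\dots,a_h]$. For $g\in\Gamma$, the entries of $g^k=\sum_{j<r}\binom kj(g-1)^j$ are polynomials in $k\in\mathbb Z$.

A set $R\subseteq\Gamma$ is *dense* if no nonzero polynomial on $\Gamma$ vanishes on all of $R$. A sequence in $\Gamma$ is *generic* if every nonzero polynomial vanishes at only finitely many of its terms. Fix an enumeration of the nonzero polynomials, and let $\Pi_i$ be the product of the first $i$ of them. Any sequence with $\Pi_i(y_i)\ne0$ for all $i$ is generic. Hence every dense set contains a generic sequence.

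A *character* is a homomorphism $\ell:\Gamma\to(\mathbb Q,+)$. The characters form a finite-dimensional vector space $L$ over $\mathbb Q$. Each is linear in the coordinates and has a discrete image. Therefore $|\ell(y_n)|\to\infty$ whenever $\ell\ne0$ and $(y_n)$ is generic.

We first separate two kinds of obstacle.

**Lemma 7.** *For every nonconstant polynomial $F$ on $\Gamma$ there is a nonzero character $\ell_F$ such that one of the following holds.*

1. *$F=\ell_F+F(1)$.*
2. *Whenever $\ell_F(g)\ne0$, the function $y\mapsto F(yg)-F(y)$ is nonconstant.*

**Proof.** The elements $g$ for which $F(yg)-F(y)$ is constant in $y$ form a subgroup $H$, and $g\mapsto F(g)-F(1)$ is additive on $H$. If $H$ has infinite index, then by (G2) some nonzero character vanishes on $H$. This gives case 2.

Otherwise, every $g\in\Gamma$ has a power $g^N\in H$ with $N\ge1$. For fixed $y$, the polynomial
$$k\mapsto F(yg^k)-F(y)-F(g^k)+F(1)$$
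vanishes on $N\mathbb Z$, hence also at $k=1$. So $H=\Gamma$, which gives case 1. ∎

We call $F$ *flat* in case 1 and *curved* in case 2. A curved obstacle can be avoided forever by starting in a suitable residue class.

**Lemma 8.** *Let $F$ be irreducible and curved, and let $g,g'\in\Gamma$ with $\ell_F(g)\ne0$. For infinitely many primes $p$ there is a residue class of $\mathbb Z^h$ modulo $p$ such that $F(yg^kg')\ne0$ for all $k\in\mathbb Z$ and all $y$ with coordinates in that class.*

**Proof.** Let $E(a,k)=F(yg^kg')$, where $y$ has coordinates $a$. After scaling $F$, we may assume that $E$ has integer coefficients. The map $(y,k)\mapsto(yg^kg',k)$ is polynomial and has a polynomial inverse. It induces an automorphism of $\mathbb Q[a,k]$, so $E$ is irreducible.

Suppose that $E$ has degree at least $2$ in $k$. By (N1) and (N2), there is $a\in\mathbb Z^h$ such that $E(a,\cdot)$ has no root modulo infinitely many primes. The class of $a$ is as required.

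Otherwise, write $E=E_0(a)+kE_1(a)$. If $E_1$ were constant, then $F(ygg')-F(yg')$ would be constant in $y$. With $z=yg'$, so would be $F(z\,g'^{-1}gg')-F(z)$. This is impossible, since $F$ is curved and $\ell_F(g'^{-1}gg')=\ell_F(g)\ne0$.

So $E_1$ involves some variable, say $a_1$. Since $E$ is irreducible, $E_0$ and $E_1$ are coprime. By Gauss's lemma they remain coprime in $\mathbb Q(a_2,\dots,a_h)[a_1]$. Hence
$$U_0E_0+U_1E_1=W$$
for some $U_0,U_1\in\mathbb Z[a]$ and some nonzero $W\in\mathbb Z[a_2,\dots,a_h]$. Fix integers $a_2,\dots,a_h$ for which $W\ne0$ and $E_1$ is nonconstant in $a_1$. By (N2), for infinitely many primes $p\nmid W$ there is $a_1$ with $p\mid E_1(a)$. Then $p\nmid E_0(a)$, so $E(a,\cdot)$ has no root modulo $p$. ∎

**Definition 9.** A *step system* on $\Gamma$ consists of a nonempty, possibly infinite alphabet $\Sigma$ and, for each $s\in\Sigma$, an element $g_s\in\Gamma$ and a nonzero polynomial $P_s$ on $\Gamma$. The elements $g_s$ must generate $\Gamma$ as a group.

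For a finite word $w=s_1\cdots s_j$, put $g_w=g_{s_1}\cdots g_{s_j}$. A finite or infinite word $s_1s_2\cdots$ is *safe from* $y$ if $P_{s_i}(y\,g_{s_1\cdots s_{i-1}})\ne0$ for all $i$. A set $R\subseteq\{g_w\mid w\in\Sigma^*\}$ is *stable* if $yg_w\in R$ whenever $y\in R$ and $w\in\Sigma^*$ is safe from $y$.

Fix a step system and a stable set $R$. A *base* is a finite nonempty set $S\subseteq\Sigma$ such that $\{g_s\mid s\in S\}$ generates $\Gamma$. Bases exist by (G1). Fix a factorisation of each $P_s$, and put
$$L_S=\{\ell_F\mid F\text{ is an irreducible factor of }P_s\text{ for some }s\in S\}.$$
This is a finite set of nonzero characters.

**Lemma 10.** *Let $S$ be a base, let $(y_n)$ be a generic sequence in $R$, and let $w\in S^+$ satisfy $\ell(g_w)\ne0$ for all $\ell\in L_S$. There are $u\in S^*$ and a constant $c$ such that the following holds for infinitely many $n$. We have $y_ng_u\in R$, and $w^k$ is safe from $y_ng_u$ for every $k$ such that*
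$$|\ell(y_n)+j\,\ell(g_w)|>c\qquad\text{for all }\ell\in L_S\text{ and }0\le j<k. \tag{1}$$

**Proof.** Apply Lemma 8 with $g=g_w$ and $g'=g_{w'}$, for every prefix $w'$ of $w$ and every curved factor $F$ of a polynomial $P_s$ with $s\in S$. Use a different prime each time. By the Chinese remainder theorem, there are $z\in\Gamma$ and $N\ge1$ such that none of the values $F(yg_w^jg_{w'})$ vanishes when $y$ and $z$ have congruent coordinates modulo $N$.

The coordinates are rational polynomials in the entries. So there is $N'$ such that it suffices to have $y\equiv z\pmod{N'}$ entrywise.

The image of $\Gamma$ modulo $N'$ is a finite group, so the images of the $g_s$ with $s\in S$ generate it as a monoid. Pass to a subsequence on which $y_n$ is constant modulo $N'$, and choose $u\in S^*$ with $y_ng_u\equiv z\pmod{N'}$. Safety of $u$ is the nonvanishing of finitely many nonzero polynomials. Thus $u$ is safe from $y_n$, and $y_ng_u\in R$, for almost all $n$ in the subsequence.

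No curved factor vanishes while $w$ is repeated from $y_ng_u$. A flat factor $F$ takes the values
$$F(y_ng_ug_w^jg_{w'})=\ell_F(y_n)+j\,\ell_F(g_w)+F(g_ug_{w'}).$$
It remains to choose $c$ larger than all the numbers $|F(g_ug_{w'})|$. ∎

We would like to choose $w$ so that $\ell(g_w)$ and $\ell(y_n)$ have the same sign for all $\ell\in L_S$. This may require further letters, which bring further obstacles. The next proof resolves this circularity by treating one order of magnitude at a time.

**Proposition 11.** *If $R$ is stable and dense, then there are $y\in R$ and $w\in\Sigma^+$ such that $w^\omega$ is safe from $y$.*

**Proof.** For each subspace $K\subseteq L$, fix a basis $\ell_1,\dots,\ell_j$ and let $\pi_K=(\ell_1,\dots,\ell_j):\Gamma\to\mathbb R^j$. For $S\subseteq\Sigma$, let $\mathrm{cone}_K(S)$ be the set of finite nonnegative real combinations of the vectors $\pi_K(g_s)$ with $s\in S$. If $S$ is a base, these vectors span $\mathbb R^j$.

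A *stage* consists of a subspace $K$, a base $S$ and a generic sequence $(y_n)$ in $R$ such that

- (a) $\pi_K(y_n)\in\mathrm{cone}_K(S)$ for all $n$, and
- (b) $\ell(y_n)=o(|\ell'(y_n)|)$ for all $\ell\in K$ and $\ell'\in L\setminus K$.

There is a stage with $K=0$. Choose a stage with $\dim K$ maximal. We may pass to subsequences freely, so assume that for each $\ell\in L_S$ the sign of $\ell(y_n)$ is constant and nonzero.

*Choice of the loop.* Consider the vectors $\lambda\in\mathbb R^S$ such that $\sum_s\lambda_s\ell(g_s)$ has the sign of $\ell(y_n)$ for every $\ell\in L_S\cap K$. They form an open cone, which contains a nonnegative vector by (a). It therefore contains a strictly positive integer vector $\lambda$ outside the finitely many hyperplanes $\sum_s\lambda_s\ell(g_s)=0$ with $\ell\in L_S$.

Let $w$ contain each $s\in S$ exactly $\lambda_s$ times. Apply Lemma 10 to obtain $u$ and $c$, and pass to the subsequence that it provides. For $\ell\in L_S\cap K$ and large $n$, the inequality in (1) holds for every $j\ge0$, because the two summands have the same sign. If $K=L$, then $w^\omega$ is safe from $y_ng_u\in R$ for large $n$, and we are done.

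We now suppose that $K\ne L$ and construct a stage of larger dimension.

*The next order of magnitude.* Since $L$ is countable, a diagonal argument lets us assume that $|\ell(y_n)/\ell'(y_n)|$ converges in $[0,\infty]$ for all nonzero $\ell,\ell'$. Then the subspaces
$$K(\ell')=\{\ell\in L\mid \ell(y_n)=O(|\ell'(y_n)|)\},\qquad \ell'\in L\setminus K,$$
form a chain. Let $K'=K(\ell^*)$ be the least one, and put $\alpha_n=|\ell^*(y_n)|$. We have $\alpha_n\to\infty$, and $K'\supsetneq K$ by (b). Moreover,
$$\begin{aligned}
\ell(y_n)&=O(\alpha_n)&&\text{for }\ell\in K',\\
\alpha_n&=O(|\ell(y_n)|)&&\text{for }\ell\notin K,\\
\alpha_n&=o(|\ell(y_n)|)&&\text{for }\ell\notin K'.
\end{aligned}\tag{2}$$

*Moving by this order of magnitude.* By (2), there is $\varepsilon>0$ such that $2\varepsilon\alpha_n|\ell(g_w)|\le|\ell(y_n)|/2$ for all $\ell\in L_S\setminus K$ and all large $n$. So for large $n$, condition (1) holds for all $k\le2\varepsilon\alpha_n$. By stability,
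$$y_ng_ug_w^k\in R\qquad\text{for }0\le k\le2\varepsilon\alpha_n.$$

For fixed $i$, the polynomial $k\mapsto\Pi_i(y_ng_ug_w^k)$ has degree bounded independently of $n$, and it is nonzero at $k=0$ for almost all $n$. Hence there are $n_1<n_2<\cdots$ and integers $k_i\in[\varepsilon\alpha_{n_i},2\varepsilon\alpha_{n_i}]$ such that
$$y_i'=y_{n_i}g_ug_w^{k_i}\in R\qquad\text{and}\qquad\Pi_i(y'_i)\ne0.$$
The sequence $(y_i')$ is generic. Every character satisfies $\ell(y_i')=\ell(y_{n_i})+O(\alpha_{n_i})$, so by (2) this sequence satisfies (b) for $K'$.

*The new base.* By (2), we may assume that $\pi_{K'}(y_{n_i})/\alpha_{n_i}\to\theta$ and $k_i/\alpha_{n_i}\to\tau>0$. Then
$$\pi_{K'}(y'_i)/\alpha_{n_i}\ \longrightarrow\ \eta=\theta+\tau\,\pi_{K'}(g_w).$$
Elements of $R$ are products of the $g_s$, so $\theta$ lies in the closure of $\mathrm{cone}_{K'}(\Sigma)$. The vector $\pi_{K'}(g_w)$ is a strictly positive combination of a spanning set, so it lies in the interior of this convex cone. Hence $\eta$ lies in the interior too.

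Take a small cube centred at $\eta$ inside the cone. Its vertices involve finitely many letters, so it lies in $\mathrm{cone}_{K'}(S')$ for some base $S'\supseteq S$. After finitely many terms are dropped, $(K',S',(y_i'))$ satisfies (a). This contradicts the maximality of $\dim K$. ∎

## 5 Graph Construction

In this section we turn an accepting run into an accepting lasso, and hence into a finite reduced proof graph.

Call an infinite sequence in $\mathbb Q^N$ *uniform* if every polynomial vanishing at infinitely many of its terms vanishes at all of them. Equivalently, every Zariski-open set containing one term contains almost all terms. Uniformity is preserved by subsequences and by polynomial maps.

**Lemma 12.** *Every infinite sequence in $\mathbb Q^N$ has a uniform subsequence.*

**Proof.** By Hilbert's basis theorem, there is a minimal Zariski-closed set $Z$ containing infinitely many terms. Keep the terms in $Z$. A polynomial vanishing at infinitely many of them vanishes on $Z$, by minimality. ∎

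Fix a disjunctive PBES with open guards and slow updates. Replace each datum $x$ by $\Phi(x)$, and let the guards read the first $d$ components. This preserves executability, so we may assume that the updates are $x\mapsto xA_m$ on $\mathbb Z^D$.

Let $M$ be a common multiple of the moduli in the guards. Congruence atoms are constant on residue classes modulo $M$, so we have the following property.

> **(O)** For every predicate variable $X$, finite word $\rho$ of moves and residue class of $\mathbb Z^D$ modulo $M$, there is a Zariski-open set $U\subseteq\mathbb Q^D$ such that, for $x$ in that class, $\rho$ is executable from $X(x)$ if and only if $x\in U$.

Fix an accepting run $m_0m_1\cdots$, with data $v_0,v_1,\dots$. For $s\le t$, write
$$m[s,t]=m_s\cdots m_{t-1},\qquad A[s,t]=A_{m_s}\cdots A_{m_{t-1}}.$$
Let $Y$ have least rank among the predicate variables visited infinitely often.

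The number $r(s)=\min_{t\ge s}\dim(\mathbb Q^DA[s,t])$ is nondecreasing in $s$ and at most $D$. A finite prefix of the run can be restored afterwards. So we delete one, and assume that $r(s)$ has a constant value $r$ and that no variable of smaller rank than $Y$ is visited.

Choose times $t_0<t_1<\cdots$ at which $Y$ is visited, such that

- the vectors $v_{t_n}$ are congruent modulo $M$,
- the matrices $T_n=A[0,t_n]$ have matrix rank $r$ and form a uniform sequence, and
- the matrix $B=A[t_0,t_1]$ has matrix rank $r$.

The first two conditions are obtained from the pigeonhole principle and Lemma 12. The third is then obtained by discarding finitely many times after $t_0$.

Let $V=\mathbb Q^DB$. Since $T_1=T_0B$ has matrix rank $r$, we also have $V=\mathbb Q^DT_1$. For $n\ge1$, define
$$\rho_n=m[t_1,t_n]\ m[t_0,t_1].$$
This nonempty word leads from $Y$ to $Y$. Its matrix $A[t_1,t_n]B$ maps the lattice $V\cap\mathbb Z^D$ into itself. Let $g_n$ be its restriction to $V$, written as an $r\times r$ integer matrix in a basis of that lattice. Put $g_0=1$.

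**Lemma 13.** *The sequence $(g_n)_{n\ge0}$ is uniform, and its terms generate a subgroup of $\mathrm{GL}_r(\mathbb Z)$ consisting of unipotent matrices.*

**Proof.** Choose a linear map $J:V\to\mathbb Q^D$ with $xJT_1=x$ for $x\in V$. Then
$$xg_n=xJT_nB\qquad\text{for all }x\in V\text{ and }n\ge0.$$
For $n\ge1$ this follows from $T_n=T_1A[t_1,t_n]$, and for $n=0$ from $T_0B=T_1$. Thus $(g_n)$ is a linear image of $(T_n)$, and so it is uniform.

Let $g$ be a product of terms of the sequence. Since the updates are slow, its eigenvalues have modulus at most $1$. Its trace is therefore an integer between $-r$ and $r$. The same holds for each $g_ng$, so $\operatorname{tr}(g_ng)$ takes some value for infinitely many $n$. By uniformity it takes that value for all $n$, including $n=0$. Hence $\operatorname{tr}(g_ng)=\operatorname{tr}(g)$.

By induction, every product has trace $r$, so all its eigenvalues equal $1$. In particular, its determinant is $1$. By Kolchin's theorem, a semigroup of unipotent matrices is simultaneously triangularisable [11]. The group that it generates therefore also consists of unipotent matrices. ∎

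Put $b=v_{t_1}\in V$. For $n\ge1$ we have
$$bg_n=v_{t_n}B\equiv v_{t_0}B=b\pmod M.$$
So all concatenations of the words $\rho_n$ preserve the residue class of $b$.

The word $\rho_n$ is executable from $Y(b)$ for almost all $n$. Indeed, its first part follows the given run to $Y(v_{t_n})$. Its second part is executable from $Y(v_{t_0})$, and the sequence $v_{t_n}=v_0T_n$ is uniform. By (O), that part is executable from $Y(v_{t_n})$ for almost all $n$.

Let $\Sigma$ be the set of $n\ge1$ for which $\rho_n$ is executable from $Y(b)$. Let $\Gamma$ be the group generated by the $g_n$ with $n\in\Sigma$. For $n\in\Sigma$, take the open set given by (O) for $\rho_n$ and the class of $b$. Choose a polynomial $Q_n$ that vanishes outside this set but not at $b$, and put
$$P_n(y)=Q_n(by).$$
Since $P_n(1)\ne0$, this defines a step system on $\Gamma$.

For $u=n_1\cdots n_j\in\Sigma^*$, let $\rho_u=\rho_{n_1}\cdots\rho_{n_j}$. By construction:

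> **(S)** If $\rho_u$ is executable from $Y(b)$ and $w$ is safe from $g_u$, then $\rho_u\rho_w$ is executable from $Y(b)$.

**Lemma 14.** *The set $R=\{g_u\mid u\in\Sigma^*,\ \rho_u\text{ is executable from }Y(b)\}$ is stable and dense.*

**Proof.** Stability follows from (S).

Let $\rho_u$ be executable from $Y(b)$. The sequence $(bg_n)_{n\ge0}$ is uniform, starts with $b$, and stays in one residue class. By (O), $\rho_u$ is executable from $Y(bg_n)$ for almost all $n$. Hence $g_ng_u\in R$ for almost all $n$.

Now let a polynomial $P$ in the matrix entries vanish on $R$. For $y\in R$, we have just shown that $P(g_ny)=0$ for almost all $n$. By uniformity this holds for every $n$. Thus, for each $n\in\Sigma$, the polynomial $y\mapsto P(g_ny)$ also vanishes on $R$. Iterating and using $1\in R$, we obtain
$$P(g_{n_1}^{k_1}\cdots g_{n_j}^{k_j})=0$$
for all $n_1,\dots,n_j\in\Sigma$ and $k_1,\dots,k_j\in\mathbb N$. The left-hand side is a polynomial in the exponents, so it vanishes for all integer exponents. Therefore $P$ vanishes on $\Gamma$. ∎

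We can now combine these lemmas.

**Theorem 15.** *Let $\mathcal E$ be a disjunctive PBES over $\mathbb Z^d$ with open guards and slow updates. An instance of $\mathcal E$ is true if and only if a finite reduced proof graph proves it.*

**Proof.** The "if" direction follows from Lemma 3 and Proposition 1.

Conversely, apply the construction above to an accepting run of a true instance. By Lemma 14 and Proposition 11, there are $u\in\Sigma^*$ and $w\in\Sigma^+$ such that $\rho_u$ is executable from $Y(b)$ and $w^\omega$ is safe from $g_u$. By (S), $\rho_u\rho_w^\omega$ is a run from $Y(b)$. It visits $Y$ infinitely often and visits no variable of smaller rank, so it is accepting. Prefix it with the original run up to $Y(b)$, and apply Lemma 3. ∎

## 6 Membership and the Limits of Completeness

We first show that lassos can be checked, even for guards that are not open.

**Lemma 16.** *Suppose that the updates are slow and the guards are Boolean combinations of polynomial inequalities and congruences with constant moduli. It is decidable whether a given word $uw^\omega$ is an accepting run from a given instance.*

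**Proof.** The predicate variables visited are read off $u$ and $w$, so only the guards need attention. Let $A$ be the product of the matrices along $w$. By Kronecker's theorem, its eigenvalues are zero or roots of unity. Compute $N\ge D$ such that $A^N$ has no eigenvalues other than $0$ and $1$. For $k\ge1$, the entries of $A^{Nk}$ are computable rational polynomials in $k$.

Check the prefix $uw^N$ directly. For each position in $w^N$, the guard at that position after $uw^{Nk}$ is a Boolean combination of polynomial inequalities and congruences in the single variable $k$. Its truth value is ultimately periodic, with computable threshold and period. ∎

**Theorem 17.** *Consider disjunctive PBESs over the integers with open guards and slow updates.*

1. *Membership is recursively enumerable.*
2. *Membership is decidable for data-quantifier free PBESs in which all fixed points are greatest.*
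3. *Membership is r.e.-hard for a fixed data-quantifier free PBES with two equations whose updates are translations.*

**Proof.** By Theorem 15 and Lemmas 3 and 16, a true instance is recognised by enumerating lassos. This proves 1.

In case 2, every run is accepting and there are finitely many moves. By König's lemma, an instance is false exactly when, for some $n$, no word of length $n$ is executable from it. So the false instances are also recursively enumerable.

For 3, the Davis–Putnam–Robinson–Matiyasevich theorem [15] gives an integer polynomial $Q$ such that $\{n\in\mathbb N\mid\exists z\in\mathbb N^j\ Q(n,z)=0\}$ is r.e.-complete. With unit vectors $\mathbf e_i$, consider
$$\begin{aligned}
\mu X(n,z,t)&=Y(n,z,t)\ \vee\ \bigvee_{i=1}^jX(n,z+\mathbf e_i,t),\\
\nu Y(n,z,t)&=t+1\ne Q(n,z)^2\ \wedge\ Y(n,z,t+1).
\end{aligned}$$
The instance $Y(n,z,0)$ is true exactly when $Q(n,z)=0$. Hence $X(n,0,0)$ is true exactly when $n$ belongs to the set above. ∎

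Part 2 says that termination from a given state is decidable for finitely branching nondeterministic programs with open guards and slow updates. Part 3 and Lemma 16 show that the number of vertices needed in Theorem 15 has no computable bound in terms of the PBES and the instance.

We next show that, among Presburger guards, openness is exactly the right condition. Let $\mathcal G$ be a set of Presburger-definable relations on $\mathbb Z$. A *$\mathcal G$-PBES* is a data-quantifier free disjunctive PBES whose updates are translations and whose guards are finite, possibly empty conjunctions of relations from $\mathcal G$ applied to tuples of parameters.

Following [18], a *reduced dependency space* is the quotient of the set of instances by an equivalence such that equivalent instances have the same executable moves, with equivalent results. A relation $G\subseteq\mathbb Z^k$ is *periodic* if it is a union of residue classes modulo some positive integer.

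**Theorem 18.** *Let $\mathcal G$ be a set of Presburger-definable relations on $\mathbb Z$.*

1. *Every $\mathcal G$-PBES has a finite reduced dependency space if and only if every relation in $\mathcal G$ is periodic.*
2. *Every true instance of every $\mathcal G$-PBES has a finite reduced proof graph if and only if, for every $G\subseteq\mathbb Z^k$ in $\mathcal G$, the complement of $G$ is a finite union of cosets of subgroups of $\mathbb Z^k$.*
3. *If the condition in 2 fails, membership for $\mathcal G$-PBESs is $\Sigma^1_1$-hard.*

**Proof.** If the guards are periodic, identify instances with the same predicate variable and congruent data modulo a common modulus. This gives a finite reduced dependency space. Conversely, suppose that
$$\nu X(x)=(G(x)\wedge X(x))\ \vee\ \bigvee_j\bigl(X(x+\mathbf e_j)\vee X(x-\mathbf e_j)\bigr)$$
has a finite one. For each $j$, the instances $X(i\mathbf e_j)$ and $X(i'\mathbf e_j)$ are equivalent for some $i\ne i'$. Then $X(x+i\mathbf e_j)$ and $X(x+i'\mathbf e_j)$ are equivalent for all $x$. So $G$ is invariant under a nonzero multiple of each $\mathbf e_j$, and is periodic. This proves 1.

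By the Smith normal form, a coset in $\mathbb Z^k$ is defined by a conjunction of linear equations and congruences. The complement of a finite union of cosets is therefore defined by an open guard. Theorem 15 gives the "if" direction of 2.

Now suppose that the complement of some $G\in\mathcal G$ is not a finite union of cosets. Being Presburger-definable, it is semilinear [6]. That is, it equals a finite union $\bigcup_i(b_i+\mathbb N\Delta_i)$, where $\mathbb N\Delta_i$ is the monoid generated by a finite set $\Delta_i\subseteq\mathbb Z^k$. By assumption, some coset $b_i+\mathbb Z\Delta_i$ contains a point $a\in G$.

Let $q$ be the sum of the elements of $\Delta_i$. Then $a+tq\notin G$ for all large $t$. Replacing $a$ by the last point of this progression in $G$, we may assume that $a\in G$ and $a+tq\notin G$ for all $t\ge1$. Consequently, for every integer $c$,
$$c=0\iff G(a+cq)\wedge G(a-cq).$$
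Storing $c$ as $(a+cq,\ a-cq)$, a $\mathcal G$-PBES can maintain integer counters with increments, decrements and zero tests.

It can also test $c\ge1$, using an auxiliary counter $z$ that starts at zero. It performs $(c,z):=(c-1,z+1)$ one or more times and tests $c=0$. It then performs $(c,z):=(c+1,z-1)$ any number of times and tests $z=0$. This can be completed exactly when $c\ge1$, and it restores both counters.

Thus we can simulate a nondeterministic two-counter machine, with one predicate variable for each control location, including those of the tests. Put the equation for the machine's initial location first and give it the sign $\nu$. Give all other equations the sign $\mu$. The initial instance is true exactly when some computation visits the initial location infinitely often. This problem is $\Sigma^1_1$-hard [2], which proves 3.

By quantifier elimination for $G$ and Lemmas 3 and 16, the existence of a finite reduced proof graph for these instances is recursively enumerable. It therefore cannot coincide with truth. This completes the proof of 2. ∎

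## 7 An Example: Trading with Forbidden Balances

This section illustrates the role of congruences with a small variant of the trading problem of [18].

Two villages have balances $x$ and $y$. A round trip of a truck earns one unit for each. Between trips, the second village may hold markets, each earning it one unit. Neither a trip nor a market may begin while $y=x^2$. We ask for a schedule with infinitely many trips, which gives the PBES $\mathcal E_2$:
$$\begin{aligned}
\nu X(x,y)&=y\ne x^2\wedge Y(x+1,y+1),\\
\mu Y(x,y)&=X(x,y)\ \vee\ (y\ne x^2\wedge Y(x,y+1)).
\end{aligned}$$

Let $n\ge2$. From $X(0,n^2-n)$, exactly $n$ trips are possible without a market. These instances are therefore pairwise inequivalent, so $\mathcal E_2$ has no finite reduced dependency space. It has no finite ordinary proof graph either, because $x$ is unbounded along every accepting run. Although a trip increases both balances, repeating it fails.

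Here $\Gamma\cong\mathbb Z^2$, and the obstacle $y-x^2$ is curved. Along repeated trips it becomes $y+k-(x+k)^2$. As in Lemma 8, there is a congruence obstruction: if $y-x$ is odd, this polynomial has no root modulo $2$. One market plays the role of the word $u$ in Lemma 10. With $C=\{(x,y)\mid y-x\text{ is odd}\}$, we obtain the reduced proof graph
$$X(\{(0,n^2-n)\})\ \longrightarrow\ Y(\{(1,n^2-n+1)\})\ \longrightarrow\ Y(C)\ \rightleftarrows\ X(C).$$

## 8 Related Work

Reduced proof graphs are due to Nagae, Sakai and Seki [18]. Their completeness theorem concerns the procedure that constructs a finite reduced dependency space when one exists. The quotient method was extended to existential PBESs in [17] and to general PBESs, with a search for finite proofs, in [19]. Theorem 15 guarantees a finite certificate without assuming a finite quotient, and Theorem 18 measures the difference between the two notions.

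By Lemma 3, finite reduced proof graphs correspond to the lassos with recurrent sets used to prove non-termination [9]. The incompleteness of lassos for nested loops such as $\mathcal E_1$ is well known.

For vector addition systems and other monotone systems, repeatable loops are obtained from a well-quasi-order [5, 12]. That argument repeats a segment of the given run from the place where it occurs, which a disequality can prevent. Almagor et al. [1] overcome the loss of monotonicity for one counter tested against constants, and solve coverability and unboundedness in polynomial time. We allow any number of parameters, polynomial tests and parity acceptance, but give no complexity bound for Theorem 17(2).

For programs with polynomial updates and disequality guards, Müller-Olm and Seidl [16] check polynomial invariants. Goubault-Larrecq [7] treats such programs in the framework of Noetherian spaces. These analyses concern finite runs. Lemma 12 uses the same Noetherian property, but an infinite run imposes infinitely many open conditions, and Section 4 is needed to meet them all.

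For the dual class of equality guards, Li et al. [14] decide termination with arbitrary polynomial updates. Their result and Theorem 17(2) are incomparable. Allowing both kinds of guard gives counter machines. We know of no earlier completeness theorem for lassos in nondeterministic systems with multivariate polynomial disequality guards, even for translations.

Several ingredients of our proof are classical. Passing from matrices of stable rank to a group acting on their image is standard for matrix semigroups, and is used in program analysis in [10]. The use of traces goes back to Burnside. Excluding integer points by congruences is a familiar companion of Hilbert's irreducibility theorem [22].

## 9 Conclusions

We have shown that finite reduced proof graphs prove all true instances of disjunctive PBESs over the integers with open guards and slow updates. This gives a semi-decision procedure for membership, and a decision procedure for data-quantifier free systems with only greatest fixed points. For translations, we have characterised the sets of Presburger guards for which completeness holds.

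We have not determined whether Theorem 15 extends to arbitrary affine updates. The decidability question changes there: membership for the single equation $\nu X(x)=x_1\ne0\wedge X(xA)$ is already the complement of the Skolem problem for linear recurrences.
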